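\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\textbf{Kronecker Product Structure by Construction: Subvector Tests in
Linear Instrumental Variables Regression with Conditional Heteroskedasticity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several powerful subvector tests in the linear instrumental variables (IV) model rely on a
covariance matrix having Kronecker product (KP) structure. Guggenberger, Kleibergen, and
Mavroeidis (2024), GKM24 from now on, pretest for this structure. We show that it can be
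constructed instead. Dimensions are fixed and covariance eigenvalues are bounded away from zero
and infinity. In the Gaussian model with an arbitrary known covariance matrix, we give an explicit
randomized transformation of the data whose output is, conditionally, exactly Gaussian with the
original mean and a KP covariance matrix. We bound the resulting variance inflation for every
strength and pattern of identification. In a local minimax sense, no transformation with this
property improves on the bound by more than a constant factor. The inflation can be made to vanish
if and only if the weakly identified block of the model has KP structure in the limit, which is
automatic under strong identification. The transformation turns any $p$-value that is valid in the
homoskedastic Gaussian model into a nonrandomized test whose asymptotic size, under moment
conditions, is at most nominal under arbitrary conditional heteroskedasticity and arbitrarily weak
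IVs. No search over nuisance parameters is involved. One such test agrees asymptotically with the
conditional test of GKM24 under approximate KP structure; its size bound uses the numerically
verified level of that test. Another is asymptotically efficient under strong identification for
every covariance matrix.
\end{abstract}

\section{Introduction}

Inference on one coefficient of a linear instrumental variables (IVs from now on) model is
difficult when the remaining coefficients may be weakly identified. Much of the progress on this
problem has been made under conditional homoskedasticity (CHOM from now on). Guggenberger,
Kleibergen, Mavroeidis, and Chen (2012, GKMC from now on) show that the subvector Anderson--Rubin
(AR) test can use fewer degrees of freedom than the projection test of Dufour and Taamouti (2005).
Guggenberger, Kleibergen, and Mavroeidis (2019, GKM19 from now on) and Hoekstra and Windmeijer
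(2026) lower its critical value further. Kleibergen (2021) and Londschien and B\"uhlmann (2024)
study likelihood ratio (LR) and Lagrange multiplier versions. What these papers take from CHOM is
that the covariance matrix of the reduced form estimator is a Kronecker product (KP from now on).

Conditional heteroskedasticity (CHET from now on) generally destroys this structure. The two-step
methods of Chaudhuri and Zivot (2011), D.~Andrews (2017), and I.~Andrews (2018) remain valid, but
they require a global search over the nuisance parameters. Guggenberger, Kleibergen, and
Mavroeidis (2024, GKM24 from now on) use a pretest to choose between a KP version of the GKM19
test, called AR$_{AKP}$, and the AR/AR test of D.~Andrews (2017). Their size proof needs the two
rejection regions to be nested asymptotically, and this has to be checked for each pair of tests.
Their test is not efficient under strong identification in overidentified models, and they leave
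an LR version open. Behind their construction lies a general question: how much of the
homoskedastic theory can be carried over to CHET, and at what cost?

This paper answers the question by transforming the model rather than a particular test.
Throughout, the numbers of IVs and regressors are fixed and the eigenvalues of the covariance
matrix $\Omega$ are bounded away from zero and infinity. There are three results.

First, in the Gaussian model $X\sim N(M,\Omega)$ with $\Omega$ known, we construct from $X$ and
auxiliary random numbers a pair $(\wt X,K)$ such that $K$ is a KP and $\wt X\mid K\sim N(M,K)$
exactly, whatever $M$ is. Given $K$, this is a homoskedastic IV model with the original
coefficients. We call such a transformation a KP reduction. Its cost is the proportional increase
in the variance of the moment conditions. For our reduction, the expected cost at the true
parameter is at most a constant times an explicit quantity $\ell(M,\Omega)$, the KP defect, plus
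an arbitrarily small term. The defect tends to zero if and only if the covariance matrix,
restricted to the weakly identified directions, becomes a KP. This covers the approximate KP (AKP)
sequences of GKM24, all strongly and semi-strongly identified sequences with arbitrary CHET, and
mixtures of the two.

Second, the defect is the right measure of the cost. Every KP reduction has expected cost at least
a constant times $\ell(M,\Omega)$ at some point of an explicit neighborhood of $M$. Thus one
reduction is locally minimax, up to a constant, for all covariance matrices and all patterns of
identification at once.

Third, we use the reduction to convert any $p$-value that is valid in the homoskedastic Gaussian
model into a nonrandomized test that controls asymptotic size under arbitrary CHET, under moment
conditions like those of GKM24. Nothing else is required of the $p$-value, so no nesting condition
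has to be verified. For tests based on eigenvalues, subject to a continuity condition, the
conversion has no asymptotic cost when the defect tends to zero. We give two applications. The
first agrees asymptotically with AR$_{AKP}$ along all AKP sequences. Its size bound takes as given
the level of the GKM19 test, which was verified numerically. The second is an LR test that is
asymptotically efficient under strong identification for every $\Omega$, and its size proof is
analytic. Neither involves a search over the nuisance parameters.

The results have limits. The lower bound concerns reductions, not all tests. If the weakly
identified block is far from a KP, our tests remain valid, but we do not rank their power against
AR/AR or projection. The tests use one user-chosen sequence $s_n\to0$ and, in finite samples,
depend on the units of the variables. We do not compute the constants and report no simulations.

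The ingredients have antecedents. Splitting a Gaussian observation with auxiliary noise is the
data fission of Rasines and Young (2023) and Leiner et al.\ (2025). Using a pilot sample to
achieve a prescribed covariance goes back to Stein (1945) and Dudewicz and Bishop (1979). We
remove the randomization by averaging e-values, as in Vovk and Wang (2021) and Ren and Barber
(2024). The nearest KP of Van Loan and Pitsianis (1993) is used in IV testing by D.~Andrews and
Guggenberger (2019) and by GKM24. To our knowledge, the weighting of that approximation by
identification strength, the stopping rule, and the matching bounds are new. Finally, Inoue,
Jord\`a, and Kuersteiner (2025) state that the continuously updated subvector AR test keeps its
reduced degrees of freedom under CHET, whereas Lee (2014) reports overrejection without KP
structure. Both concern a single test, and we use neither.

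Section \ref{s:red} gives the reduction and its cost. Section \ref{s:test} gives the tests.
Section \ref{s:concl} concludes, and the Appendix contains the proofs.

Notation: $\|\cdot\|$ is the Frobenius norm. For symmetric matrices, $A_1\le A_2$ means that
$A_2-A_1$ is positive semidefinite, and pd stands for positive definite. For a random matrix,
$X\sim N(M,\Omega)$ means $\vect X\sim N(\vect M,\Omega)$. For $A\in\R^{kp\times kp}$,
$b\in\R^p$, and pd $S\in\R^{p\times p}$, put
\[
A[b]:=(b\otimes I_k)'A(b\otimes I_k),\qquad A_S:=(S^{-1/2}\otimes I_k)A(S^{-1/2}\otimes I_k).
\]
Let $\mathcal O_B:=\{\Omega:B^{-1}I_{kp}\le\Omega\le BI_{kp}\}$. The letters $c$ and $C$ denote
positive constants that depend only on $(k,p,B)$ and may change from line to line. We write wpa1
for ``with probability approaching one.''

\section{Reduction to Kronecker Product Structure}\label{s:red}

The model is
\begin{equation}\label{model}
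y=Y\beta+W\gamma+\varepsilon,\qquad Y=Z\Pi_Y+V_Y,\qquad W=Z\Pi_W+V_W,
\end{equation}
with $y\in\R^n$, $Y\in\R^{n\times m_Y}$, $W\in\R^{n\times m_W}$, and $Z\in\R^{n\times k}$. We
assume $m_Y,m_W\ge1$ and $k>m_W$, and put $m:=m_Y+m_W$. The hypothesis of interest is
$H_0:\beta=\beta_0$.

Let $\mathbf Y\in\R^{n\times p}$ denote either the \emph{restricted system} $(y-Y\beta_0,W)$, with
$p=1+m_W$, or the \emph{full system} $(y-Y\beta_0,W,Y)$, with $p=1+m$. Write its reduced form as
$\mathbf Y=Z\Pi+U$ and set
\[
X_n:=n^{1/2}(Z'Z)^{-1}Z'\mathbf Y,\qquad M_n:=n^{1/2}\Pi .
\]
Let $\mathcal B_0\subset\R^p$ be spanned by the first $1+m_W$ coordinate vectors. Under $H_0$,
$M_n$ belongs to
\[
\mathcal M_0:=\{M\in\R^{k\times p}:Mb=0\text{ for some }b\in\mathcal B_0\text{ with first entry }1\}.
\]
In this section we study the Gaussian version of the problem,
\begin{equation}\label{gauss}
X\sim N(M,\Omega),\qquad M\in\R^{k\times p}\text{ unknown},\quad\Omega\in\mathcal O_B\text{ known}.
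\end{equation}
If $\Omega=G\otimes H$, this is the homoskedastic Gaussian IV model with reduced form error
variance $G$ and $n^{-1}Z'Z=H^{-1}$. In general, the moment vector $Xb$ has variance $\Omega[b]$,
and the continuously updated AR criterion is
\[
AR(b;X,\Omega):=(Xb)'\Omega[b]^{-1}Xb,\qquad b\ne0 .
\]
We compare such criteria on the bounded scale $h(b;X,\Omega):=(1+AR(b;X,\Omega)^{1/2})^{-1}$.

\medskip
\textbf{Definition of a KP reduction:} A KP reduction is a randomized map $X\mapsto(\wt X,K)$,
which may depend on $\Omega$ but not on $M$, such that $K$ is the KP of a pd $p\times p$ matrix
and a pd $k\times k$ matrix, and
\begin{equation}\label{def}
\wt X\mid K\sim N(M,K)\qquad\text{for every }M\in\R^{k\times p}.
\end{equation}
Its \emph{cost} at $b$ is $L(b):=\lambda_{\max}(\Omega[b]^{-1}K[b])-1$. The moment conditions at
$b$ are thus at least as precise as they would be in a sample of size $n/(1+L(b))$.

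\medskip
A crude reduction fixes a KP $K\ge\Omega$ and adds $N(0,K-\Omega)$ noise to $X$. Its cost does not
fall as the IVs become stronger. To do better, $K$ has to be close to $\Omega$ at those $b$ that
the data cannot rule out. It must therefore depend on the data without disturbing (\ref{def}).

\medskip
\textbf{Definition of the KP defect:} For $S\ge I_p$ let
\begin{equation}\label{dS}
d(S):=\min_{G\ge0,\,H\ge0}\|(\Omega-G\otimes H)_S\| .
\end{equation}
This is the nearest KP problem for the matrix $\Omega_S$, which is solved by one singular value
decomposition (Van Loan and Pitsianis, 1993). GKM24 use $S=I_p$. A larger $S$ discounts the
approximation error in some directions. The function $t\mapsto d(I_p+tM'M)$ is continuous and, by
Lemma \ref{l:basic} in the Appendix, nonincreasing. The \emph{KP defect} $\ell=\ell(M,\Omega)$ is
the unique solution $\ell\ge0$ of
\begin{equation}\label{ell}
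d(I_p+\ell M'M)=\ell .
\end{equation}
To interpret (\ref{ell}), suppose that a fraction $t$ of the sample is set aside as a pilot. The
pilot rules out the unit vectors $b$ for which $t\|Mb\|^2$ is large, and $d(I_p+tM'M)$ measures
the departure from KP structure on the remaining ones. At $t=\ell$ the two costs balance.

\begin{proposition}\label{p:defect}
Let $\Omega\in\mathcal O_B$, $d_0:=d(I_p)$, and $d_1:=d(I_p+M'M)$. Let $\mu^2$ be the second
smallest eigenvalue of $M'M$. Then

(a) $\ell\le d_0$ and, if $\mu>0$, $\ell\le C(d_0/\mu)^{2/3}$;

(b) $\min\{d_1,1\}\le\ell\le Cd_1^{1/2}$.
\end{proposition}

Suppose that $\Omega_n\to\Omega$ and $(I_p+M_n'M_n)^{-1/2}\to\Psi$, as is always the case along a
subsequence. The range of $\Psi$ consists of the weakly identified directions. By part (b),
\begin{equation}\label{iff}
\ell(M_n,\Omega_n)\to0\quad\text{if and only if}\quad(\Psi\otimes I_k)\Omega(\Psi\otimes I_k)\text{ is a KP}.
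\end{equation}

\textbf{Examples. i)} AKP structure in the sense of GKM24 means $d_0\to0$. Then $\ell\to0$
whatever the strength of the IVs.

\textbf{ii)} Under strong or semi-strong identification, $\mu\to\infty$. Then $\ell\to0$ whatever
the covariance matrix.

\textbf{iii)} Let $W=(W_1,W_2)$ in the restricted system under $H_0$, with $\gamma$ fixed. Suppose
that the first stage coefficients of $W_1$ are $O(n^{-1/2})$ and those of $W_2$ are fixed with
full column rank. Then $\ell\to0$ if the covariance matrix for $(\varepsilon,V_{W_1})$ is a KP.
The heteroskedasticity of $V_{W_2}$ is irrelevant.

\medskip
\textbf{Definition of the proposed reduction:} Fix $s=2^{-J}$ for an integer $J\ge1$, and let $t$
range over the grid $\{s,2s,4s,\dots,1/2\}$.

\begin{enumerate}
\item Draw, independently of $X$, a $k\times p$ Brownian bridge $\xi_t$ with
$\operatorname{Cov}(\vect\xi_t,\vect\xi_u)=(\min\{t,u\}-tu)\Omega$. Put
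\[
X(t):=tX+\xi_t,\qquad S_t:=I_p+X(t)'X(t)/t .
\]
\item Let $\tau$ be the smallest grid point with $d(S_t)\le t$. If there is none, let $\tau=1/2$.
\item Let $G\otimes H$ be a measurably chosen minimizer in the definition of $d(S_\tau)$. Obtain
$\overline S$ from $S_\tau$ by truncating its eigenvalues from above at $\tau^{-2}$. Let $r\ge0$
be the smallest number for which
\[
K_0:=(G+r\overline S)\otimes H\ \ge\ \Omega .
\]
\item Draw an independent $\nu\sim N(0,I_{kp})$, define $\zeta\in\R^{k\times p}$ by
$\vect\zeta=((K_0-\Omega)/(1-\tau))^{1/2}\nu$, and return
\[
\wt X:=\frac{X-X(\tau)}{1-\tau}+\zeta,\qquad K:=\frac{K_0}{1-\tau}.
\]
\end{enumerate}
The matrix $X(t)$ plays the role of the first fraction $t$ of the sample, and Step 2 is the sample
analogue of (\ref{ell}). The number $r$ is the positive part of a generalized eigenvalue. The
whole construction takes at most $J$ nearest KP problems and a few further matrix decompositions.

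\begin{theorem}\label{t:upper}
In model (\ref{gauss}), Steps 1--4 have the following properties for every $M$.

(a) $\wt X\mid(\tau,K)\sim N(M,K)$. In particular, they define a KP reduction.

(b) If $Mb=0$ and $b\ne0$, then $E\,L(b)\le C(\ell(M,\Omega)+s)$.

(c) $E\sup_{b\ne0}|h(b;\wt X,K)-h(b;X,\Omega)|^2\le C(\ell(M,\Omega)+s)$.
\end{theorem}

\begin{theorem}\label{t:lower}
In model (\ref{gauss}), every KP reduction satisfies $K\ge\Omega$ almost surely. Let $M$ have rank
less than $p$ and $\ell:=\ell(M,\Omega)>0$. For every KP reduction there are $M_*$ and $b_*\ne0$
with
\[
M_*b_*=0,\qquad\|M_*-M\|\le C\ell^{-1/2},\qquad\ell(M_*,\Omega)\le C\ell,
\]
such that $E_{M_*}\min\{L(b_*),1\}\ge c\,\ell$.
\end{theorem}

\textbf{Comments. 1.} If $s\le\ell$, the expected cost of Steps 1--4 at $(M_*,b_*)$ is at most
$C\ell$. No reduction is therefore better throughout the neighborhood by more than a constant
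factor, even one designed with knowledge of $M$. By (\ref{iff}), the local minimax cost vanishes
if and only if the weakly identified block is asymptotically a KP.

\textbf{2.} The exponent in Proposition \ref{p:defect}(a) is sharp. Fix $\Omega$ and a unit vector
$b$ such that the block column $\Omega(b\otimes I_k)$ is not of the form $g\otimes H$. If $Mb=0$,
this block column alone shows that $\ell(1+\ell\|M\|^2)^{1/2}$ is bounded away from zero. If
$\|M\|\asymp\mu\to\infty$, it follows that $\ell\asymp\mu^{-2/3}$. Under strong identification the
local minimax cost is then of order $n^{-1/3}$.

\textbf{3.} Part (c) of Theorem \ref{t:upper} holds under the null and under alternatives. When
the defect is small, the homoskedastic AR criterion of the output reproduces the robust criterion
of the input at all parameter values simultaneously.

\section{Subvector Tests for General Covariance Matrices}\label{s:test}

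We return to model (\ref{model}). Let $\mathcal F$ be a set of data generating processes (DGPs),
which may include alternatives. Let $\wh\Omega_n\ge0$ be a covariance matrix estimator, and let
$s_n=2^{-J_n}\to0$. We impose asymptotic normality (AN) with a rate.

\medskip
\noindent\textbf{Assumption AN:} Along every sequence of DGPs in $\mathcal F$ there are
$\Omega_n\in\mathcal O_B$ such that $\wh\Omega_n-\Omega_n=o_p(s_n)$ and the Prokhorov distance
between the law of $X_n-M_n$ and $N(0,\Omega_n)$ is $o(s_n)$.

\medskip
If a central limit theorem and consistency hold uniformly over $\mathcal F$, with covariance
matrices in $\mathcal O_B$, then Assumption AN holds for every $s_n$ that tends to zero slowly
enough. Clustered and time series data can be handled in this way. For i.i.d.\ data an explicit
choice is available. Let $\mathcal F_{Het}$ consist of the DGPs with i.i.d.\ $(Z_i,U_i)$ such that
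\begin{equation}\label{Fhet}
\begin{gathered}
EZ_iU_i'=0,\qquad E\|Z_iU_i'\|^{2+\delta_1}+E\|Z_i\|^{4+2\delta_1}\le B_1,\\
\lambda_{\min}(EZ_iZ_i')\ge\delta_2,\qquad\lambda_{\min}(E\,U_iU_i'\otimes Z_iZ_i')\ge\delta_2,
\end{gathered}
\end{equation}
for fixed $\delta_1,\delta_2>0$ and $B_1<\infty$. The matrix $\Pi$ is unrestricted. For the
restricted system and suitable constants, this contains the null parameter space of the main result
of GKM24. For the full system the conditions also involve $V_Y$, and they exclude $V_Y=0$. With
$\wh\Sigma:=n^{-1}Z'Z$ and least squares residuals $\wh U_i$, take
\[
\wh\Omega_n:=(I_p\otimes\wh\Sigma^{-1})\Big(n^{-1}\sum_{i=1}^n\wh U_i\wh U_i'\otimes Z_iZ_i'\Big)(I_p\otimes\wh\Sigma^{-1}).
\]

\begin{lemma}\label{l:iid}
Assumption AN holds for $\mathcal F_{Het}$, for some $B$, if $s_n\asymp1/\ln n$.
\end{lemma}

The input to our construction is a homoskedastic $p$-value (PV). Fix $\alpha\in(0,1)$.

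\medskip
\noindent\textbf{Assumption PV:} $\pi(X,K)\in[0,1]$ is measurable, and $P(\pi(X,K)\le a)\le a$
whenever $0<a<\alpha$, $K$ is a nonrandom pd KP, $M\in\mathcal M_0$, and $X\sim N(M,K)$.

\medskip
\textbf{Definition of the robust test:} Draw $u$ uniformly from the open unit ball of
$\R^{k\times p}$ and, independently, $\Xi$ uniformly from the open unit ball of symmetric
$kp\times kp$ matrices. Apply Steps 1--4, with $s=s_n$, to
\begin{equation}\label{jitter}
X^\circ:=X_n+s_nu,\qquad\Omega^\circ:=\wh\Omega_n+s_n(I_{kp}+\Xi).
\end{equation}
Let $E^*$ and $P^*$ refer to all auxiliary draws, with the data held fixed. The test is
\begin{equation}\label{test}
\varphi_n:=1\{E^*e\ge1\},\qquad\text{where }e:=(1+\tau)\,1\Big\{\pi(\wt X,K)\le\frac{\alpha}{1+\tau}\Big\}.
\end{equation}
It is a nonrandomized function of $(X_n,\wh\Omega_n)$. The perturbation (\ref{jitter}), which is
in the spirit of Le Cam's discretization of estimators, lets us dispense with continuity
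conditions on $\pi$. The factor $1+\tau$ allows the test to reject although a few auxiliary draws
do not.

\begin{theorem}\label{t:size}
Under Assumptions AN and PV, $\limsup_{n\to\infty}\sup P(\varphi_n=1)\le\alpha$, where the
supremum is over all DGPs in $\mathcal F$ with $M_n\in\mathcal M_0$.
\end{theorem}

To describe power, define for a subspace $\mathcal B\subset\R^p$ and $j\le\dim\mathcal B$
\[
\kappa_j(\mathcal B;X,\Omega):=\min_{\mathcal E\subset\mathcal B,\ \dim\mathcal E=j}\ \max_{b\in\mathcal E\setminus\{0\}}AR(b;X,\Omega).
\]
We abbreviate $\kappa_j:=\kappa_j(\R^p;\cdot)$ for $j\ge1$, and write
$\kappa_0:=\kappa_1(\mathcal B_0;\cdot)$ for the subvector AR statistic. At a KP $G\otimes H$, the
numbers $\kappa_1\le\dots\le\kappa_p$ are the eigenvalues of $G^{-1}X'H^{-1}X$. (GKM24 order them
the other way.) At a general $\Omega$ they serve only to state results and need not be computed.

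\begin{theorem}\label{t:power}
Let Assumption AN hold, and consider any sequence of DGPs in $\mathcal F$.

(a) Let $\pi(X,K)=f(T(X,K))$, where $T$ is a vector of $q$ statistics of the form
$\kappa_j(\mathcal B;\cdot)$ and $f:[0,\infty]^q\to[0,1]$ is measurable. Suppose that
$T_n:=T(X_n,\wh\Omega_n)\to_dT_\infty$ in $[0,\infty]^q$ and that, almost surely, $f$ is
continuous at $T_\infty$ and $f(T_\infty)\ne\alpha$. If $\ell(M_n,\Omega_n)\to0$, then
\[
\varphi_n=1\{f(T_n)\le\alpha\}\quad\text{wpa1}.
\]

(b) Suppose that $\pi(X,K)\le2\alpha/3$ whenever $\kappa_0(X,K)$ exceeds some fixed constant. If
$\min\{\|M_nb\|:b\in\mathcal B_0,\|b\|=1\}\to\infty$, then $\varphi_n=1$ wpa1, whatever the defect.
\end{theorem}

\textbf{Comments. 1.} In practice $E^*e$ is replaced by an average over independent draws.
Theorem \ref{t:size} holds for any number of draws, and Theorem \ref{t:power} for any fixed number.

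\textbf{2.} The proof of Theorem \ref{t:size} does not use the form of $\mathcal M_0$. It applies
equally to full vector tests, such as that of Moreira (2003), and to tests of overidentifying
restrictions and of rank.

\textbf{3.} The test on the right side in Theorem \ref{t:power}(a) compares robust statistics with
homoskedastic critical values. By Theorem \ref{t:size}, under Assumption PV its limiting null
rejection probability is at most $\alpha$ along the sequences covered there. In this sense
$\ell\to0$ can take the place of the AKP condition.

\subsection{Choices for the $p$-value $\pi$}

\textbf{The conditional AR test.} Use the restricted system, so that $\kappa_0=\kappa_1$. Let
$cv:[0,\infty]\to[0,\infty)$ be continuous and nondecreasing, and suppose that
\begin{equation}\label{level}
P(\kappa_1>cv(\kappa_p))\le\alpha\quad\text{if }X\sim N(M,K),\ M\in\mathcal M_0,\ K\text{ a pd KP}.
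\end{equation}
For $cv\equiv\chi^2_{k-m_W,1-\alpha}$ this is the bound of GKMC; see also (\ref{LRbounds}) below.
For the conditional critical values used by AR$_{AKP}$, GKM19 (Theorem 2 and Corollary 4) verify
(\ref{level}) numerically for $\alpha\in\{1\%,5\%,10\%\}$ and $k-m_W\le20$. A single level is all
we need. Let $\varrho$ be the unique solution of
\[
\kappa_1^{1/2}-\varrho=cv\big((\kappa_p^{1/2}+\max\{\varrho,0\})^2\big)^{1/2},
\]
and set $\pi_{AR}:=\Phi(\Phi^{-1}(\alpha)-\varrho)$, where $\Phi$ is the standard normal
distribution function. Then $\pi_{AR}<\alpha$ if and only if $\kappa_1>cv(\kappa_p)$.

\medskip
\textbf{An LR test.} Use the full system with $k\ge m$, and let $LR:=\kappa_0-\kappa_1$. The
$p$-value of Kleibergen (2021) is a function of $(\kappa_0,\kappa_1,\kappa_2)$, and Theorem
\ref{t:size} applies to it to the extent that it is valid in the Gaussian model. To keep the paper
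self-contained we use a variant with a short validity proof, based on the device of Berger and
Boos (1994). Let $Q_W,Q_Y,Q_J$ be independent chi-square variables with $m_W$, $m_Y$, and $k-m$
degrees of freedom. Let $Q$ be their sum and $\Lambda_x:=Q_Y+Q_JQ/(Q+x)$. Define
\begin{equation}\label{piLR}
\pi_{LR}:=\sup_{0\le x\le\kappa_2}\min\Big\{1,\ \frac{2+x}{1+x}P(\Lambda_x\ge LR),\ (2+x)P(Q\ge\kappa_2-x)\Big\},
\end{equation}
where $LR$ and $\kappa_2$ are held fixed in the probabilities.

\begin{lemma}\label{l:pv}
$\pi_{LR}$ satisfies Assumption PV. So does $\pi_{AR}$ if (\ref{level}) holds.
\end{lemma}

\subsection{Main result}

Let $\varphi_{AR,n}$ and $\varphi_{LR,n}$ be the tests (\ref{test}) based on $\pi_{AR}$ and
$\pi_{LR}$. Call a sequence of DGPs \emph{strongly identified} if $(\Pi_W,\Pi_Y)$ converges to a
matrix of rank $m$, and $\gamma$, $n^{1/2}(\beta-\beta_0)$, and $\Omega_n$ converge.

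\begin{corollary}\label{c:main}
Let the parameter space be $\mathcal F_{Het}$ for the relevant system, and let $s_n\asymp1/\ln n$.

(a) If $k\ge m$, then $\varphi_{LR,n}$ has asymptotic size at most $\alpha$. Along every strongly
identified sequence it equals, wpa1, the level $\alpha$ Wald test based on the efficient GMM
estimator for the moments $EZ_i\varepsilon_i=0$.

(b) If (\ref{level}) holds, then $\varphi_{AR,n}$ has asymptotic size at most $\alpha$. Along every
sequence with $d_0\to0$, under the null or not, it equals wpa1 the AR$_{AKP}$ test of GKM24 with
critical value function $cv$. Along every strongly identified sequence it equals wpa1 the
continuously updated test $1\{\kappa_0(X_n,\wh\Omega_n)>cv(\infty)\}$.
\end{corollary}

\section{Conclusion}\label{s:concl}

In the Gaussian IV model, KP structure can be produced exactly from any well-conditioned
covariance matrix. The local minimax cost of doing so is of the order of the KP defect, which
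vanishes unless weak identification and non-KP covariance occur in the same directions. As a
result, a size proof for a $p$-value in the homoskedastic Gaussian model also yields a test that
is asymptotically valid under CHET. The finite sample behavior of these tests, and the best power
attainable when the defect stays away from zero, remain to be studied.

\appendix
\section{Appendix}

Section \ref{a:tech} collects properties of $d$ and $\ell$. Sections \ref{a:upper} and
\ref{a:lower} prove the two bounds on the cost. Sections \ref{a:test} and \ref{a:appl} prove the
results of Section \ref{s:test}.

\subsection{Technical lemmas and proof of Proposition \ref{p:defect}}\label{a:tech}

We use repeatedly that $d(S)\le\|\Omega\|\le C$, so that $\ell\le C$, and that
\begin{equation}\label{elem}
I_p+(A+\Delta)'(A+\Delta)\le2(1+\|\Delta\|^2)(I_p+A'A).
\end{equation}

\begin{lemma}\label{l:basic}
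Let $\Omega\in\mathcal O_B$.

(a) If $S_1\le\lambda S_2$, then $d(S_2)\le\lambda d(S_1)$.

(b) Any minimizer in (\ref{dS}) can be scaled so that $\|H\|=1$. The eigenvalues of $G$ and $H$
then lie in $[c,C]$.

(c) With $\ell=\ell(M,\Omega)$, we have $\ell(M_1,\Omega)\le2(1+\ell\|M_1-M\|^2)\ell$ and
$|\ell(M,\Omega_1)-\ell|\le\|\Omega_1-\Omega\|$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:basic}.}
(a) For any $\Upsilon$ we have $\Upsilon_{S_2}=(A\otimes I_k)\Upsilon_{S_1}(A\otimes I_k)'$ with
$A=S_2^{-1/2}S_1^{1/2}$, and $AA'\le\lambda I_p$.

(b) The positive semidefinite KPs form a closed set, so a minimizer exists. It is nonzero because
$\Omega_S$ is pd. Write $S^{-1/2}GS^{-1/2}=\sum_ig_iv_iv_i'$ with $g_i\ge0$. For fixed $G$, the
unconstrained least squares solution for $H$ is a positive multiple of
$\sum_ig_i\Omega[S^{-1/2}v_i]$. This matrix is pd, so it is also the constrained solution, and its
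condition number is at most $B^2$. For fixed $H$ with $\|H\|=1$, the unconstrained solution for
$G$ is the symmetric matrix with $b'Gb=\tr(\Omega[b]H)$ for all $b$. Its eigenvalues lie in
$[B^{-1}\tr H,B\tr H]$, so it too is the constrained solution.

(c) Put $\lambda=2(1+\ell\|M_1-M\|^2)$. By (a) and (\ref{elem}),
\[
d(I_p+\lambda\ell M_1'M_1)\le d(I_p+\ell M_1'M_1)\le\lambda\,d(I_p+\ell M'M)=\lambda\ell .
\]
Hence $\ell(M_1,\Omega)\le\lambda\ell$. For $S\ge I_p$, replacing $\Omega$ by $\Omega_1$ changes
$d(S)$ by at most $\|\Omega_1-\Omega\|$. The same is then true of the solution of (\ref{ell}),
because its left side is nonincreasing in $\ell$. $\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{p:defect}.}
(a) Monotonicity gives $\ell\le d_0$. Let $G\otimes H$ attain $d_0$, with $\|H\|=1$, and put
$\Upsilon=\Omega-G\otimes H$. Let $v$ be a unit eigenvector of $M'M$ for its smallest eigenvalue.
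The matrix
\[
\Upsilon_1:=\Omega-G\otimes\frac{\Omega[v]}{v'Gv}=\Upsilon-G\otimes\frac{\Upsilon[v]}{v'Gv}
\]
satisfies $\Upsilon_1[v]=0$ and, by Lemma \ref{l:basic}(b), $\|\Upsilon_1\|\le Cd_0$. Write
$\Upsilon_1$ in $k\times k$ blocks relative to an eigenbasis of $M'M$ that contains $v$. Weighting
by $I_p+\ell M'M$ divides every block other than $\Upsilon_1[v]$ by at least $(1+\ell\mu^2)^{1/2}$.
Thus $\ell(1+\ell\mu^2)^{1/2}\le Cd_0$, which gives the claim.

(b) If $\ell=0$, then $d_1\le d_0=0$. If $0<\ell\le1$, then
$I_p+\ell M'M\le I_p+M'M\le\ell^{-1}(I_p+\ell M'M)$, and Lemma \ref{l:basic}(a) gives
$d_1\le\ell\le d_1/\ell$. If $\ell>1$, then $d_1\ge\ell>1$ and $\ell\le C$. $\square$

\subsection{Proof of Theorem \ref{t:upper}}\label{a:upper}

Let $E_X$ and $P_X$ refer to the auxiliary draws in Steps 1--4 for fixed $X$. Put
\[
w:=(1+\|\nu\|)(\tau^{1/2}+\|\xi_\tau\|),\qquad\wh\ell:=\ell(X,\Omega)+s .
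\]

\begin{lemma}\label{l:path}
For every $X\in\R^{k\times p}$ and $\Omega\in\mathcal O_B$:

(a) both $K_0-\Omega$ and $K-\Omega$ lie between $0$ and $C\tau\,\overline S\otimes I_k$;

(b) $|h(b;\wt X,K)-h(b;X,\Omega)|\le Cw\,h(b;X,\Omega)^{1/3}$ for all $b\ne0$;

(c) $E_Xw^4\le C\wh\ell^{\,2}$ and $E_X\tau\ge c\,\wh\ell$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:path}.}
(a) We always have $d(S_\tau)\le C\tau$. This holds by Step 2 if $\tau<1/2$, and because $d\le C$
otherwise. The matrix $K_0$ does not depend on the scaling of $(G,H)$, so take $\|H\|=1$. Write
$\Upsilon=\Omega-G\otimes H$ in blocks relative to an eigenbasis of $S_\tau$, with eigenvalues
$\lambda_i\ge1$, and let $\bar\lambda_i=\min\{\lambda_i,\tau^{-2}\}$. Since $\|\Upsilon\|\le C$ by
Lemma \ref{l:basic}(b),
\[
\|\Upsilon_{ij}\|\le C\min\{\tau(\lambda_i\lambda_j)^{1/2},1\}\le C\tau(\bar\lambda_i\bar\lambda_j)^{1/2}.
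\]
For the last step, note that $\tau(\bar\lambda_i\bar\lambda_j)^{1/2}\ge1$ if either eigenvalue is
truncated. Hence $\pm\Upsilon\le C\tau\overline S\otimes I_k$. Since $cI_k\le H\le I_k$, we obtain
$r\le C\tau$ and $0\le K_0-\Omega=r\overline S\otimes H-\Upsilon\le C\tau\overline S\otimes I_k$.
Finally, $K-\Omega=(K_0-\Omega+\tau\Omega)/(1-\tau)$ and $\overline S\ge I_p$.

(b) Let $\|b\|=1$, $a=AR(b;X,\Omega)^{1/2}$, $\wt a=AR(b;\wt X,K)^{1/2}$, and
$\omega=(\tau b'\overline Sb)^{1/2}$. By construction,
\begin{equation}\label{omega}
\omega^2\le\min\{\tau+\|X(\tau)b\|^2,\ \tau^{-1}\}.
\end{equation}
Also $\|X(\tau)b\|\le C\tau a+\|\xi_\tau\|$ and
$\min\{\tau a,\tau^{-1/2}\}\le(\tau a)^{2/3}(\tau^{-1/2})^{1/3}=\tau^{1/2}a^{2/3}$. Therefore
\[
(1+\|\nu\|)\,\omega\le Cw(1+a)^{2/3}.
\]
Now $\wt X-X=\zeta-\xi_\tau/(1-\tau)$. By (a), $\|\zeta b\|\le C\omega\|\nu\|$ and
$0\le K[b]-\Omega[b]\le C\omega^2I_k$. So, with $v=Cw(1+a)^{2/3}$ for $C$ large enough,
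\[
\|\Omega[b]^{-1/2}(\wt X-X)b\|\le v,\qquad\Omega[b]\le K[b]\le(1+v)^2\Omega[b].
\]
It follows that $(a-v)/(1+v)\le\wt a\le a+v$. Thus $(1+a)/(1+\wt a)$ lies between $(1+v)^{-1}$ and
$1+v$, and
\[
|(1+\wt a)^{-1}-(1+a)^{-1}|\le v/(1+a)=Cw(1+a)^{-1/3}.
\]

(c) Let $l=\ell(X,\Omega)$ and $\rho_t=2(1+\|\xi_t\|^2/t)$. Each moment of $\rho_t$ is bounded
uniformly in $t$. Applying (\ref{elem}) in both directions and then Lemma \ref{l:basic}(a) gives
\begin{equation}\label{sandwich}
\rho_t^{-1}d(I_p+tX'X)\le d(S_t)\le\rho_t\,d(I_p+tX'X).
\end{equation}
Let $t>2\wh\ell$ be a grid point. Then $t/2$ is a grid point larger than $l$. If $\tau=t$, then
$t/2<d(S_{t/2})\le\rho_{t/2}\,l$. By Markov's inequality,
$P_X(\tau=t)\le C\min\{1,(\wh\ell/t)^6\}$, and this bound is trivial for $t\le2\wh\ell$. By the
Cauchy--Schwarz inequality, and because the grid is geometric,
\[
E_Xw^4\le\sum_t\big(E(1+\|\nu\|)^8(t^{1/2}+\|\xi_t\|)^8\big)^{1/2}P_X(\tau=t)^{1/2}
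\le C\sum_tt^2\min\{1,(\wh\ell/t)^3\}\le C\wh\ell^{\,2}.
\]
For $t\le l$, (\ref{sandwich}) gives $d(S_t)\ge l/\rho_t$, so $P_X(d(S_t)\le t)\le Ct/l$. Choose a
constant $c_0\le1$ so small that $c_0l<1/2$ and these probabilities sum to at most $1/2$ over the
grid points $t\le c_0l$. Then $E_X\tau\ge c_0l/2$. Since also $\tau\ge s$, the claim follows.
$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:upper}.}
(a) Put $X(1)=X$. The Gaussian process $X(t)-tM$ has mean zero and covariance
$\min\{t,u\}\Omega$, so its increments are independent. The event $\{\tau=t\}$, and $K_0$ on that
event, are functions of $(X(u):u\le t)$. The matrix $(X-X(t))/(1-t)\sim N(M,\Omega/(1-t))$ and the
vector $\nu$ are independent of these variables and of each other. Conditionally on the path up to
$\tau$, therefore, $\wt X$ is normal with mean $M$ and covariance
$(\Omega+K_0-\Omega)/(1-\tau)=K$.

(c) By Lemmas \ref{l:path}(c) and \ref{l:basic}(c), $Ew^2\le CE\wh\ell\le C(\ell(M,\Omega)+s)$. Now
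apply Lemma \ref{l:path}(b) and $h\le1$.

(b) Let $\|b\|=1$. By Lemma \ref{l:path}(a) and (\ref{omega}), $L(b)\le C(\tau+\|X(\tau)b\|^2)$. If
$Mb=0$, then $\|X(t)b\|^2-t\tr\Omega[b]$ is a mean zero martingale. Optional stopping gives
$EL(b)\le CE\tau\le CEw^2$. $\square$

\subsection{Proof of Theorem \ref{t:lower}}\label{a:lower}

Write $\|\Delta\|_A^2:=(\vect\Delta)'A^{-1}\vect\Delta$, and let $\mathcal L_M$ be the law of $K$
under $M$. These laws are mutually absolutely continuous, because the laws of $X$ are.

\emph{Step 1: $K\ge\Omega$.} Fix $M$ and $\Delta$, and let
$\phi=d\mathcal L_{M+\Delta}/d\mathcal L_M$, which is positive almost surely. The likelihood ratio
of $(\wt X,K)$ is a conditional expectation of the likelihood ratio of $X$. By Jensen's inequality
and (\ref{def}), for all $q>1$,
\[
E_M\big[\phi(K)^q\exp\{q(q-1)\|\Delta\|_K^2/2\}\big]\le\exp\{q(q-1)\|\Delta\|_\Omega^2/2\}.
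\]
Letting $q\to\infty$ shows that $\|\Delta\|_K\le\|\Delta\|_\Omega$ almost surely. Taking a
countable dense set of $\Delta$ gives $K\ge\Omega$. In particular, $L(b)\ge0$ for all $b$.

\emph{Step 2: the candidates.} Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $M'M$ with
$Mv_1=0$, and let $S=I_p+\ell M'M$. Put $b_1=v_1$ and $b_j=v_1+S^{-1/2}v_j$ for $j\ge2$. Then
$1\le\|b_j\|^2\le2$ and $\|Mb_j\|^2\le1/\ell$. Define $M_j=M-\Delta_j$ by
\[
\vect\Delta_j=\Omega(b_j\otimes I_k)\,\Omega[b_j]^{-1}Mb_j .
\]
Then $\Delta_jb_j=Mb_j$, so $M_jb_j=0$, and $M_1=M$. Moreover,
$a_j:=\|\Delta_j\|_\Omega^2=AR(b_j;M,\Omega)\le B/\ell$. Hence $\|M_j-M\|^2\le B^2/\ell$, and
$\ell(M_j,\Omega)\le C\ell$ by Lemma \ref{l:basic}(c). We show that one of the pairs $(M_j,b_j)$
has the required cost. Suppose instead that
\begin{equation}\label{contra}
E_{M_j}\min\{L(b_j),1\}<c_1\ell\qquad\text{for }j=1,\dots,p,
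\end{equation}
where $c_1>0$ is a small constant.

\emph{Step 3: $K$ says little about $j$.} By the chain rule and the data processing inequality for
the Kullback--Leibler divergence,
\[
KL(\mathcal L_{M_j}\,\|\,\mathcal L_M)+\tfrac12E_{M_j}\|\Delta_j\|_K^2\le\tfrac12a_j .
\]
Also $\|\Delta_j\|_K^2\ge(\Delta_jb_j)'K[b_j]^{-1}\Delta_jb_j\ge a_j/(1+L(b_j))$. Since
$L/(1+L)\le\min\{L,1\}$, (\ref{contra}) gives
\[
KL(\mathcal L_{M_j}\,\|\,\mathcal L_M)\le\tfrac12a_jc_1\ell\le\tfrac12Bc_1 .
\]
Take $c_1$ so small that $4pc_1\ell<1$ and that, by Pinsker's inequality, $\mathcal L_{M_j}$ and
$\mathcal L_M$ are within $1/(4p)$ in total variation. By (\ref{contra}) and Markov's inequality,
the event $\{L(b_j)>4pc_1\ell\}$ has probability at most $1/(4p)$ under $M_j$, and thus at most
$1/(2p)$ under $M$. Consequently there is a KP $K\ge\Omega$ with $L(b_j)\le4pc_1\ell$ for all $j$
simultaneously.

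\emph{Step 4: no such KP exists.} Put $\Upsilon=K-\Omega\ge0$. Then $\tr\Upsilon[b_j]\le Cc_1\ell$
for all $j$. The map $b\mapsto\tr\Upsilon[b]$ is a nonnegative quadratic form, $S^{-1/2}v_1=b_1$,
and $S^{-1/2}v_j=b_j-b_1$ for $j\ge2$. Therefore
\[
\ell=d(S)\le\|\Upsilon_S\|\le\tr\Upsilon_S=\sum_{j=1}^p\tr\Upsilon[S^{-1/2}v_j]\le Cc_1\ell .
\]
Here $C$ does not depend on $c_1$, so this is a contradiction for small $c_1$. $\square$

\subsection{Proofs of Theorems \ref{t:size} and \ref{t:power}}\label{a:test}

\noindent\textbf{Proof of Theorem \ref{t:size}.}
Take any sequence of DGPs with $M_n\in\mathcal M_0$. By Markov's inequality,
$P(\varphi_n=1)\le Ee$. The same holds if $E^*e$ is replaced by an average of draws.

By Assumption AN and the coupling theorem of Strassen (1965), on an extended probability space
there are $N_n\sim N(0,\Omega_n)$ with $X_n=M_n+N_n+o_p(s_n)$. We take the auxiliary draws to be
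independent of $N_n$ and the data. Shifting the uniform distribution on a ball of radius $s_n$ by
a vector $v$ moves it by at most $\min\{1,C\|v\|/s_n\}$ in total variation. Conditioning on $N_n$
and the data, we see that the law of $(X^\circ,\Omega^\circ)$ is within $o(1)$ in total variation
of the law of
\[
(M_n+N_n+s_nu,\ \Omega^\dagger),\qquad\Omega^\dagger:=\Omega_n+s_n(I_{kp}+\Xi).
\]
Given $(u,\Xi)$, the first component is $N(M_n+s_nu,\Omega_n)$. This is within $Cs_n$ of
$N(M_n,\Omega^\dagger)$ in total variation, whatever $M_n$ is. Since $0\le e\le3/2$, we change $Ee$
by $o(1)$ if we apply Steps 1--4 to a pair $(X^\dagger,\Omega^\dagger)$ with
$X^\dagger\mid\Omega^\dagger\sim N(M_n,\Omega^\dagger)$. For that pair, Theorem \ref{t:upper}(a)
and Assumption PV give
\[
E(e\mid\Omega^\dagger,\tau,K)\le(1+\tau)\frac{\alpha}{1+\tau}=\alpha.\qquad\square
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{t:power}.}
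We work on the event $\|\wh\Omega_n-\Omega_n\|\le s_n$, which holds wpa1. For large $n$, both
$\wh\Omega_n$ and $\Omega^\circ$ then lie in $\mathcal O_{2B}$. Write $h_n$, $h^\circ$, and $\wt h$
for $h$ evaluated at $(X_n,\wh\Omega_n)$, $(X^\circ,\Omega^\circ)$, and $(\wt X,K)$. From
(\ref{jitter}), $|h^\circ-h_n|\le Cs_nh_n$. Since $s_n\le\tau\le w$, Lemma \ref{l:path}(b) yields
\begin{equation}\label{hn}
|\wt h(b)-h_n(b)|\le Cw\,h_n(b)^{1/3}\qquad\text{for all }b\ne0 .
\end{equation}
Let $l_n:=s_n+\sup_{u,\Xi}\ell(X^\circ,\Omega^\circ)$. Then $l_n\le C$ and, by Lemma
\ref{l:basic}(c),
\[
l_n\le C(1+\|X_n-M_n\|^2)(\ell(M_n,\Omega_n)+s_n).
\]
The two bounds of Lemma \ref{l:path}(c), applied given $(u,\Xi)$, imply $E^*w^4\le Cl_nE^*\tau$.
Hence, for any $\eta_n>0$ that does not depend on the auxiliary draws,
\begin{equation}\label{bad}
P^*(w>\eta_n)\le Cl_n\eta_n^{-4}E^*\tau .
\end{equation}
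Suppose that $l_n\eta_n^{-4}\to_p0$, so that $P^*(w>\eta_n)\le\frac23E^*\tau$ wpa1. Then the
following two implications hold wpa1.
\begin{itemize}
\item[(i)] If $e=1+\tau$ on $\{w\le\eta_n\}$, then $E^*e\ge1+E^*\tau-\frac32P^*(w>\eta_n)\ge1$.
\item[(ii)] If $e=0$ on $\{w\le\eta_n\}$, then $E^*e\le\frac32P^*(w>\eta_n)<1$.
\end{itemize}
With a fixed number of draws, all of them satisfy $w\le\eta_n$ wpa1, and the same conclusions hold
for their average.

(a) Here $l_n\to_p0$, so we can choose constants $\eta_n\to0$ with $l_n\eta_n^{-4}\to_p0$. Metrize
$[0,\infty]^q$ by applying $x\mapsto(1+x^{1/2})^{-1}$ to each coordinate. This map is monotone, so
the uniform bound (\ref{hn}) carries over to min--max values. On $\{w\le\eta_n\}$, therefore,
$T(\wt X,K)$ is within $C\eta_n$ of $T_n$ in each coordinate, and $\tau\le\eta_n^2$. Because $f$ is
almost surely continuous at $T_\infty$, its oscillation on this neighborhood of $T_n$ tends to zero
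in probability. Moreover $f(T_n)\to_df(T_\infty)\ne\alpha$. So, wpa1, case (i) applies if
$f(T_n)\le\alpha$, and case (ii) applies otherwise.

(b) Here $\epsilon_n:=\sup_{b\in\mathcal B_0\setminus\{0\}}h_n(b)^{1/3}\to_p0$. Take
$\eta_n=\epsilon_n^{-1/2}$, so that $l_n\eta_n^{-4}\le C\epsilon_n^2\to_p0$. On $\{w\le\eta_n\}$,
(\ref{hn}) gives $\wt h(b)\le\epsilon_n^3+C\epsilon_n^{1/2}$ for all nonzero $b\in\mathcal B_0$.
Thus, wpa1, $\pi(\wt X,K)\le2\alpha/3\le\alpha/(1+\tau)$ on that event, and case (i) applies.
$\square$

\subsection{Proofs of Lemmas \ref{l:iid} and \ref{l:pv} and Corollary \ref{c:main}}\label{a:appl}

\noindent\textbf{Proof of Lemma \ref{l:iid}.}
We may assume $\delta_1\le1$. Let $\Sigma=EZ_iZ_i'$, $R=E\,U_iU_i'\otimes Z_iZ_i'$, and
$\Omega_n=(I_p\otimes\Sigma^{-1})R(I_p\otimes\Sigma^{-1})$. By (\ref{Fhet}),
$\Omega_n\in\mathcal O_B$ for some $B$. By Chebyshev's inequality, $\wh\Sigma-\Sigma$ and
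$n^{-1/2}X_n-\Pi$ are $O_p(n^{-1/2})$, and
\[
X_n-M_n=n^{-1/2}\sum_i\Sigma^{-1}Z_iU_i'+O_p(n^{-1/2}).
\]
For a Borel set and $\epsilon\le1$, take a function with values in $[0,1]$ that equals one on the
set, vanishes outside its $\epsilon$-neighborhood, and has derivatives up to order three of size
$O(\epsilon^{-3})$. Its second order Taylor remainder at an increment $x$ is
$O(\epsilon^{-3}\|x\|^{2+\delta_1})$. Replacing the summands by Gaussian ones, one at a time,
therefore changes its expectation by $O(\epsilon^{-3}n^{-\delta_1/2})$. The choice
$\epsilon=n^{-\delta_1/8}$ shows that the Prokhorov distance is $O(n^{-\delta_1/8})$.

By the inequality of von Bahr and Esseen (1965),
$n^{-1}\sum_iU_iU_i'\otimes Z_iZ_i'-R=O_p(n^{-\delta_1/(2+\delta_1)})$. Furthermore,
\[
n^{-1}\sum_i\|(\wh U_i-U_i)\otimes Z_i\|^2\le\|n^{-1/2}X_n-\Pi\|^2\,n^{-1}\sum_i\|Z_i\|^4=O_p(n^{-1}),
\]
so using residuals adds $O_p(n^{-1/2})$ by the Cauchy--Schwarz inequality. All these rates are
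$o(1/\ln n)$. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{l:pv}.}
Let $K=G\otimes H$ and $Mb=0$ with $0\ne b\in\mathcal B_0$. Premultiply $X$ by $H^{-1/2}$. Pass to
a $G$-orthonormal basis of $\R^p$ whose first element is proportional to $b$ and whose first
$1+m_W$ elements span $\mathcal B_0$. The statistics $\kappa_j$ are unchanged, now $K=I_{kp}$, and
the first column $g$ of $X$ has mean zero.

\emph{The $p$-value $\pi_{AR}$.} The singular values $\kappa_j^{1/2}$ are 1-Lipschitz in $X$. So,
if $\varrho>0$, every matrix at distance less than $\varrho$ from $X$ satisfies
$\kappa_1>cv(\kappa_p)$. By (\ref{level}), the set where this inequality fails has probability at
least $1-\alpha$. By the Gaussian isoperimetric inequality (Borell, 1975), the distance of $X$
from such a set is at least $x>0$ with probability at most $\Phi(\Phi^{-1}(\alpha)-x)$. Taking
$x=\Phi^{-1}(\alpha)-\Phi^{-1}(a)$ gives $P(\pi_{AR}\le a)\le a$.

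\emph{The $p$-value $\pi_{LR}$.} Write $X=(g,D)$ with $D=(D_W,D_Y)$, and condition on $D$, which
has rank $m$ almost surely. Then $g\sim N(0,I_k)$. Decompose $Q=\|g\|^2$ into $Q_W+Q_Y+Q_J$ by
projecting $g$ on the span of $D_W$, on its orthogonal complement within the span of $D$, and on
the orthogonal complement of the span of $D$. These variables have the distribution used in
(\ref{piLR}). With $x_0=\lambda_{\min}(D'D)$, we claim that
\begin{equation}\label{LRbounds}
\kappa_0\le Q_Y+Q_J,\qquad\kappa_1\ge\frac{x_0Q_J}{x_0+Q},\qquad x_0\le\kappa_2\le x_0+Q .
\end{equation}
For the first bound, evaluate $AR$ at $(1,-g'D_W(D_W'D_W)^{-1},0)'$, a vector of length at least
one. The second is trivial if $Q_J=0$. Otherwise,
\[
(X'X)^{-1}=\operatorname{diag}(0,(D'D)^{-1})+vv'/Q_J,\qquad v=(1,-g'D(D'D)^{-1})',
\]
and $\|v\|^2\le1+(Q-Q_J)/x_0$. Hence $1/\kappa_1\le1/x_0+\|v\|^2/Q_J\le(x_0+Q)/(x_0Q_J)$. In the
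third, the lower bound is Cauchy interlacing. For the upper bound, restrict $X'X$ to the span of
the first coordinate vector and an eigenvector of $D'D$ for $x_0$, where its trace is $Q+x_0$.

Thus $LR\le\Lambda_{x_0}$, $\kappa_2-x_0\le Q$, and $x_0$ is among the values in the supremum in
(\ref{piLR}). If $\pi_{LR}\le a<1$, then the second or the third term of the minimum is at most $a$
at $x=x_0$. Given $D$, these events have probabilities at most $a(1+x_0)/(2+x_0)$ and $a/(2+x_0)$,
which sum to $a$. $\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{c:main}.}
The size statements follow from Theorem \ref{t:size} and Lemmas \ref{l:iid} and \ref{l:pv}. For the
remaining statements, $\ell(M_n,\Omega_n)\to0$ by Proposition \ref{p:defect}(a). It suffices to
check the conditions of Theorem \ref{t:power}(a) along subsequences on which the relevant
quantities converge.

\emph{Continuity.} The function $\pi_{AR}$ extends continuously to
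$(\kappa_1,\kappa_p)\in[0,\infty]^2$, with value zero at $\kappa_1=\infty$. For $\pi_{LR}$, let
$\kappa_2\to\infty$ and $LR\to z<\infty$. The third term in (\ref{piLR}) tends to zero uniformly
over $x\le\kappa_2/2$ and exceeds one at $x=\kappa_2$. The second tends to $P(Q_Y\ge z)$ uniformly
over $x\ge\kappa_2/2$. So $\pi_{LR}$ extends continuously to the points with $\kappa_2=\infty$ and
$\kappa_0,\kappa_1<\infty$, with value $P(Q_Y\ge LR)$.

\emph{Strongly identified sequences.} Let $b_n\in\mathcal B_0$ have leading entries $(1,-\gamma')$.
In either system, $X_nb_n$ is asymptotically normal, and $n^{-1/2}$ times the last $p-1$ columns of
$X_n$ converges in probability to a matrix of full column rank. Hence $\kappa_0=O_p(1)$ and
$\kappa_2\to_p\infty$. The minimizers that define $\kappa_0$ and $\kappa_1$, scaled to have first
entry one, are within $O_p(n^{-1/2})$ of $b_n$. Replacing $\wh\Omega_n[b]$ by $\Omega_n[b_n]$
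therefore changes both minima by $o_p(1)$, and it turns $AR$ into the quadratic efficient GMM
criterion. Consequently $\kappa_0$ has a noncentral $\chi^2_{k-m_W}$ limit. In the full system,
$LR$ differs by $o_p(1)$ from the Wald statistic, which has a noncentral $\chi^2_{m_Y}$ limit. Both
limits are continuous distributions, so Theorem \ref{t:power}(a) gives the claims.

\emph{Sequences with $d_0\to0$.} Let $K_n$ be a nearest KP to $\Omega_n$. In our notation,
AR$_{AKP}$ rejects if $\kappa_1>cv(\kappa_p)$ at $(X_n,\wh K_n)$. Here $\wh K_n$ is obtained by
multiplying $\wh\Omega_n$ on both sides by $I_p\otimes\wh\Sigma^{1/2}$, taking the nearest KP, and
undoing the multiplication. Thus $\wh K_n-K_n\to_p0$ and $\wh\Omega_n-K_n\to_p0$. By Assumption AN
we can also couple $X_n$ with $X_n^\dagger\sim N(M_n,K_n)$ so that $X_n-X_n^\dagger\to_p0$. The
functions $h$ at $(X_n,\wh\Omega_n)$, $(X_n,\wh K_n)$, and $(X_n^\dagger,K_n)$ then differ
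uniformly by $o_p(1)$. It remains to show that $\kappa_1\ne cv(\kappa_p)$ almost surely in the
limit, and we may do so for $(X_n^\dagger,K_n)$.

After standardizing and rotating, $K_n=I_{kp}$ and $M_n$ is diagonal. Suppose that its first $j$
diagonal entries diverge and the others converge. The leading $j\times j$ block of $X_n^\dagger$
has an inverse that tends to zero in probability, and the other blocks are $O_p(1)$. Block Gaussian
elimination, whose multipliers tend to identity matrices, shows that $j$ roots diverge and that the
others converge to the eigenvalues of a noncentral Wishart matrix of order $p-j$ with $k-j\ge p-j$
degrees of freedom. If $j<p$, these have a joint density, so $\kappa_1=cv(\kappa_p)$ has
probability zero in the limit. If $j=p$, then $\kappa_1=\infty$ in the limit. $\square$

\end{document}
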